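\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}\newcommand{\bF}{\mathbf F}\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}\newcommand{\bJ}{\mathbf J}
\newcommand{\bK}{\mathbf K}\newcommand{\bL}{\mathbf L}\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}\newcommand{\bT}{\mathbf T}\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}\newcommand{\bZ}{\mathbf Z}
\newcommand{\be}{\mathbf e}\newcommand{\bk}{\mathbf k}\newcommand{\bp}{\mathbf p}
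\newcommand{\br}{\mathbf r}\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\bPi}{\boldsymbol\Pi}\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\bPsi}{\boldsymbol\Psi}\newcommand{\bDelta}{\boldsymbol\Delta}
\newcommand{\lan}{\mathsf{lan}}\newcommand{\err}{\mathsf{err}}
\newcommand{\res}{\mathsf{res}}\newcommand{\opt}{\mathsf{opt}}
\newcommand{\F}{\mathsf F}\newcommand{\dd}{\mathrm d}
\newcommand{\cI}{\mathcal I}\newcommand{\cK}{\mathcal K}
\newcommand{\E}{\mathbb E}\newcommand{\tr}{\operatorname{tr}}

\title{A priori bounds and near-optimality for block-Lanczos\\ matrix function approximation with a random starting block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Chen bounded the error of the block-Lanczos approximation to $f(\bH)\bV$ by a contour integral times the error for one shifted linear system. They left open whether the integral can be bounded a priori when the block size $b$ exceeds one. We show that this is impossible for worst-case $\bV$, but possible when $\bV$ is Gaussian or has been perturbed by Gaussian noise. For Gaussian $\bV$, the price after $k$ iterations is a factor $30(kb+1)^{3/2}/\delta$, where $\delta$ is the failure probability; it does not depend on the size or the eigenvalues of $\bH$. We also express the integrand of Xu and Chen through the Ritz values, up to a controlled factor, and prove that for Stieltjes functions the method is nearly optimal over the whole block-Krylov subspace.
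\end{abstract}

\section{Introduction}

The Lanczos method for matrix function approximation (Lanczos-FA) is the standard way to compute $f(\bH)\bv$ for a large Hermitian matrix $\bH$. Its error can be understood by comparison with the error it makes on a single linear system $(\bH-w\bI)\bx=\bv$, about which much more is known. Chen, Greenbaum, Musco, and Musco \cite{CGMM} bounded the ratio of the two errors by a contour integral. The integral can be evaluated from the Ritz values, or bounded in advance from an interval containing the spectrum.

When $f(\bH)$ is to be applied to the $b$ columns of a matrix $\bV$, the block version of the method can converge in far fewer iterations. Xu and Chen \cite{XC} extended the comparison to this setting. Their integrand contains the norm of a $b\times b$ matrix $\bC_k(w)^{-1}\bC_k(z)$, and they report that for $b>1$ they found neither a simple formula nor an a priori bound for it. Their theorem therefore certifies a computed iterate. It does not say whether fast convergence for the block linear system implies fast convergence for $f$.

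In this paper we answer that question. For arbitrary $\bV$ the answer is no, for every $k,b\ge2$ (Theorem~\ref{thm:counter}). The bad starting blocks are fragile, however. If $\bV$ is Gaussian, as in the experiments of \cite{XC}, or is any fixed matrix plus Gaussian noise, then with high probability:
\begin{enumerate}
\item[(i)] the error is at most a deterministic integral times the \emph{smallest} error attainable for the linear system in the block-Krylov subspace (Theorem~\ref{thm:main});
\item[(ii)] $\bC_k(w)^{-1}\bC_k(z)$ obeys an a priori bound, and all of its singular values are comparable to an explicit product over the Ritz values (Theorem~\ref{thm:C});
\item[(iii)] for Stieltjes and related functions, the error and a computable bound on it are both comparable to the error of the best block-Krylov approximation (Theorem~\ref{thm:stieltjes}).
\end{enumerate}
The dependence of the constants on $k$ and $b$ is polynomial, and neither $n$ nor eigenvalue gaps enter them. All three results come from one reduction: approximation from a random block-Krylov subspace is equivalent to \emph{scalar} polynomial approximation, once the spectral weights are damped by the leverage scores of the subspace.

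\subsection{Notation}

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $\bH\in\mathbb F^{n\times n}$ be Hermitian with spectrum $\Lambda(\bH)$, and let $\bV\in\mathbb F^{n\times b}$. The number of iterations is $k\geq1$, and $m:=kb$. We write
\[
\cI:=[\lambda_{\min},\lambda_{\max}],\qquad \rho:=\frac{\lambda_{\max}-\lambda_{\min}}2,\qquad c(z):=\Big(1+\frac{\rho^2}{\operatorname{dist}(z,\cI)^2}\Big)^{1/2}.
\]
As in \cite{XC}, $h_z(x):=1/(x-z)$ and $Q_S(w,z):=\sup_{x\in S}|x-w|/|x-z|$. The divided difference of $f$ is $f[x,y]:=(f(x)-f(y))/(x-y)$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_\F$, the Euclidean norm of a vector is $\|\cdot\|$, and $\bE_j$ is the $j$-th block column of the $m\times m$ identity. Arithmetic is exact throughout.

\subsection{Block-Lanczos-FA and the starting block}

Let $\cK_k=\cK_k(\bH,\bV)$ be the column span of $\bK:=[\bV,\bH\bV,\dots,\bH^{k-1}\bV]$. Like \cite{XC}, we assume that
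\begin{equation}\label{eq:nondeg}
\dim\cK_{k+1}=(k+1)b .
\end{equation}
The block-Lanczos algorithm \cite{GU} produces an orthonormal basis $\bQ_k$ of $\cK_k$ with
\[
\bH\bQ_k=\bQ_k\bT_k+\overline\bQ_{k+1}\bB_k\bE_k^*,\qquad \bV=\bQ_k\bE_1\bB_0 .
\]
Here $\overline\bQ_{k+1}$ has orthonormal columns orthogonal to $\cK_k$, and $\bT_k=\bQ_k^*\bH\bQ_k$ is block tridiagonal with subdiagonal blocks $\bB_1,\dots,\bB_{k-1}$. By \eqref{eq:nondeg}, $\bB_0,\dots,\bB_k$ are invertible. The eigenvalues $\theta_1,\dots,\theta_m\in\cI$ of $\bT_k$ are the Ritz values.

\begin{definition}
With $\bPi:=\bI-\bQ_k\bQ_k^*$, the block-Lanczos-FA iterate and the optimal error are
\[
\lan_k(f):=\bQ_kf(\bT_k)\bE_1\bB_0,\qquad \opt_k(f):=\|\bPi f(\bH)\bV\|_\F=\min_{\bZ}\|f(\bH)\bV-\bQ_k\bZ\|_\F .
\]
For a shift $z$ we put $\err_k(z):=h_z(\bH)\bV-\lan_k(h_z)$ and $\res_k(z):=(\bH-z\bI)\err_k(z)$.
\end{definition}

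\begin{definition}\label{def:random}
A \emph{random starting block} is $\bV=\bV_0+\sigma\bG$, where $\bV_0\in\mathbb F^{n\times b}$ is fixed, $\sigma>0$, and $\bG$ has independent standard Gaussian entries in $\mathbb F$ (of variance one). For $\delta\in(0,1)$ we set
\[
\beta:=\Big(1+\frac{\|\bV_0\|_2^2}{b\sigma^2}\Big)^{1/2},\qquad \gamma:=\frac{30\,\beta\,(kb+1)^{3/2}}{\delta}.
\]
\end{definition}

A Gaussian block has $\bV_0=\mathbf 0$ and $\beta=1$. The general case is the model of smoothed analysis \cite{ST}. Condition \eqref{eq:nondeg} says that a polynomial in the entries of $\bV$ does not vanish, so it holds almost everywhere if it holds for one $\bV$. This is the case when $\bH$ has at least $(k+1)b$ distinct eigenvalues: take the columns $\bH^{j(k+1)}\bu$, $0\le j<b$, for a generic $\bu$.

\subsection{Past work and existing bounds}

Let $\bC_k(z):=-\bE_k^*(\bT_k-z\bI)^{-1}\bE_1\bB_0$. It is known \cite{FLS,XC} that, for $w,z\notin\Lambda(\bH)\cup\Lambda(\bT_k)$,
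\begin{equation}\label{eq:shift}
\res_k(z)=\overline\bQ_{k+1}\bB_k\bC_k(z),\qquad
\err_k(z)=(\bH-w\bI)(\bH-z\bI)^{-1}\err_k(w)\,\bC_k(w)^{-1}\bC_k(z).
\end{equation}
Suppose that $\Lambda(\bH)\subseteq S$, that a contour $\Gamma$ encloses $\Lambda(\bH)$ and $\Lambda(\bT_k)$, and that $f$ is analytic inside $\Gamma$ and continuous up to it. Then \cite[Theorem 2.1]{XC} states that
\begin{equation}\label{eq:XC}
\|f(\bH)\bV-\lan_k(f)\|\le\Big(\frac1{2\pi}\oint_\Gamma|f(z)|\,Q_S(w,z)\,\|\bC_k(w)^{-1}\bC_k(z)\|_2\,|\dd z|\Big)\|\err_k(w)\|
\end{equation}
in the spectral norm and in Frobenius norms weighted by a positive function of $\bH$. For $b=1$,
\begin{equation}\label{eq:scalar}
|\bC_k(w)^{-1}\bC_k(z)|=\prod_{j=1}^k\Big|\frac{\theta_j-w}{\theta_j-z}\Big|\le Q_\cI(w,z)^k,
\end{equation}
which gives the a priori integrand $|f(z)|\,Q_\cI(w,z)^{k+1}$ of \cite{CGMM}. For $b>1$, Massei and Robol \cite{MR} later derived quadrature-free error formulas from the block characteristic polynomial. The resulting bounds are again a posteriori. Bounds through scalar polynomial approximation on the spectrum \cite[\S9.2]{handbook} are a priori, but they do not register the acceleration due to blocking.

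A second line of work compares Lanczos-FA with the best Krylov approximation when $b=1$ \cite{Amsel,Schweitzer,CP}. The sharpest statement is that of Chen and Persson \cite{CP}. If $\bH$ is positive definite with condition number $\kappa$, and $f(x)$ or $f(x)/x$ is a Stieltjes function, then the Euclidean error is at most $\psi(\kappa)\opt_k(f)$, where
\[
\psi(\kappa):=\tfrac12\big(\kappa^{1/2}+\kappa^{-1/2}\big),
\]
and this constant is optimal. Their proof uses the constant sign of a scalar error formula, which has no block analogue.

Random block-Krylov matrices have been studied for low-rank approximation and eigenvalue problems \cite{MMM,CEMMR,KS}. Those estimates control the angle to an invariant subspace or a smallest singular value, and they depend on eigenvalue gaps. We know of no earlier comparison between the errors for different shifts, or between $\lan_k(f)$ and the best block approximation, with constants of the kind proved here.

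\section{Analysis}

Our main result is an a priori counterpart of \eqref{eq:XC} for every block size.

\begin{theorem}\label{thm:main}
Let $\bV$ be a random starting block satisfying \eqref{eq:nondeg}, and fix $w\in\mathbb C\setminus\Lambda(\bH)$. With probability at least $1-\delta$, the following holds for all $S$, $\Gamma$, and $f$ at once. Let $S\supseteq\Lambda(\bH)$. Let $\Gamma$ be a finite union of piecewise smooth simple closed curves, exterior to one another, which enclose $\Lambda(\bH)$ and do not pass through a Ritz value. Let $f$ be defined on $\cI$, analytic inside each curve, and continuous up to it. Put
\[
M_f(z):=\Big(|f(z)|^2+\rho^2\sup_{\theta\in\cI\setminus\Gamma}|f[z,\theta]|^2\Big)^{1/2}.
\]
Then
\[
\|f(\bH)\bV-\lan_k(f)\|_\F\le\gamma\cdot
\underbrace{\Big(\frac1{2\pi}\oint_\Gamma M_f(z)\,Q_S(w,z)^{k+1}\,|\dd z|\Big)}_{\textup{a priori integral term}}\cdot
\underbrace{\vphantom{\oint_\Gamma}\opt_k(h_w)}_{\le\,\|\err_k(w)\|_\F}.
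\]
If $\Gamma$ encloses $\cI$, then $M_f(z)$ may be replaced by $c(z)|f(z)|$.
\end{theorem}

The integral term involves neither $\bT_k$ nor $b$. Up to the factor $\gamma\,c(z)$, it is the one known for a single vector. The last factor is measured in the \emph{block} subspace, so any acceleration enjoyed by block conjugate gradient \cite{OLeary} passes to $f$.

Some restrictions of \eqref{eq:XC} are also lifted. The contour need not enclose the Ritz values, and $w$ may be one of them. Moreover, $\opt_k(h_w)$ is non-increasing in $k$, whereas $\|\err_k(w)\|$ can have arbitrarily large spikes when $w\in\cI$. The probability refers to a fixed $k$; using $\delta/(k(k+1))$ at step $k$ covers all steps.

We now set up the scalar problem on which the proof rests. Scaling $\bV$ and changing to an eigenbasis of $\bH$ over $\mathbb F$ preserves Definition~\ref{def:random} and $\beta$. So we assume that $\sigma=1$ and $\bH=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. The rows $\bv_1,\dots,\bv_n$ of $\bV$ are then independent Gaussian vectors with identity covariance, and their means have norm at most $\|\bV_0\|_2$.

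For a function $\bF$ whose values are matrices with $b$ rows, let $\bF(\bH)\circ\bV$ be the matrix with rows $\bv_i\bF(\lambda_i)$. The matrices with columns in $\cK_k$ are exactly the $\bP(\bH)\circ\bV$ with $\bP$ a matrix polynomial of degree less than $k$. By \eqref{eq:nondeg}, a matrix polynomial of degree at most $k$ is determined by $\bP(\bH)\circ\bV$.

\begin{definition}
Let $\ell_i:=\|\be_i^*\bQ_k\|^2$ be the leverage scores of $\cK_k$, so that $\sum_i\ell_i=m$. For scalar or matrix-valued $\bF$ and scalar $g$, define
\[
\omega_i:=(1-\ell_i)\|\bv_i\|^2,\qquad
\|\bF\|_\omega^2:=\sum_i\omega_i\|\bF(\lambda_i)\|_\F^2,\qquad
\nu(g):=\min_{\deg q<k}\|g-q\|_\omega ,
\]
where $q$ ranges over scalar polynomials.
\end{definition}

Every $\ell_i$ is less than one. Otherwise $\be_i=\bp(\bH)\circ\bV$ with $\bp\neq\mathbf 0$ of degree less than $k$, and $(x-\lambda_i)\bp(x)$ would violate \eqref{eq:nondeg}. Again by \eqref{eq:nondeg}, at least $k+1$ distinct eigenvalues carry positive weight.

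The first two lemmas are deterministic. They bound the block problem by the scalar one, and compare shifts in the scalar one.

\begin{lemma}\label{lem:upper}
For every $g$, $\ \opt_k(g)\le\sqrt{m+1}\,\nu(g)$.
\end{lemma}

\begin{proof}
Let $q$ attain $\nu(g)$, and let $\bZ=(g-q)(\bH)\bV$ have rows $\bz_i$. Then $\opt_k(g)=\|\bPi\bZ\|_\F$. Split $\bz_i=\ell_i\bz_i+(1-\ell_i)\bz_i$ and use $\|\bPi\be_i\|^2=1-\ell_i$. By the triangle and Cauchy--Schwarz inequalities,
\begin{align*}
\|\bPi\bZ\|_\F&\le\sum_i\ell_i\sqrt{1-\ell_i}\,\|\bz_i\|+\Big(\sum_i(1-\ell_i)^2\|\bz_i\|^2\Big)^{1/2}\\
&\le\Big(\sum_i\ell_i+1\Big)^{1/2}\Big(\sum_i\big[\ell_i(1-\ell_i)+(1-\ell_i)^2\big]\|\bz_i\|^2\Big)^{1/2}
=\sqrt{m+1}\,\|g-q\|_\omega.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:heine}
If $\Lambda(\bH)\subseteq S$ and $w,z\notin\Lambda(\bH)$, then $0<\nu(h_z)\le Q_S(w,z)^{k+1}\nu(h_w)$.
\end{lemma}

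This follows from a classical determinantal formula of Heine type; see the appendix.

The main work is to reverse Lemma~\ref{lem:upper}. We delete one row of $\bV$ at a time and exploit its independence from the others. Combining deletion formulas with small-ball estimates is a familiar device in random design regression; see for instance \cite{Mourtada}. Let
\[
\bPhi(x):=[\bI,x\bI,\dots,x^{k-1}\bI],\qquad \bk_i:=\bv_i\bPhi(\lambda_i),\qquad
\bM_i:=\sum_{j\ne i}\bk_j^*\bk_j,\qquad \bL_i:=\bPhi(\lambda_i)\bM_i^{-1}\bPhi(\lambda_i)^* .
\]
Thus $\bk_i$ is row $i$ of $\bK$. The matrix $\bM_i$ is invertible because $\ell_i<1$, and the $b\times b$ matrix $\bL_i$ does not depend on $\bv_i$. For a positive semidefinite $b\times b$ matrix $\bW$, put
\[
X_i(\bW):=\frac{\|\bv_i\|^2\,\tr\bW}{b\,(1+\bv_i\bW\bv_i^*)},\qquad
Y_i(\bW):=\frac{\bv_i\bW\bv_i^*}{1+\bv_i\bW\bv_i^*}.
\]
By the Sherman--Morrison formula, with $a_i:=\bv_i\bL_i\bv_i^*$,
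\begin{equation}\label{eq:SM}
(\bK^*\bK)^{-1}\bk_i^*=\frac{\bM_i^{-1}\bk_i^*}{1+a_i},\qquad \ell_i=\frac{a_i}{1+a_i}=Y_i(\bL_i).
\end{equation}

\begin{lemma}\label{lem:delete}
Fix $i$ and $\epsilon>0$. Let $\bZ$ be a matrix with $n$ rows whose $i$-th row is $\bv_i\bD$. Let $\bP(x):=\bPhi(x)\bK^\dagger\bZ$ be its least squares polynomial, and let $\bR:=\bPi\bZ$ have rows $\br_j$. There is a positive semidefinite $\bW$, determined by $\epsilon$, $\bD$, and the rows $j\ne i$ of $\bV$ and $\bZ$, such that
\[
Y_i(\bW)=\ell_i+\frac{\|\br_i\|^2}{\|\bR\|_\F^2+\epsilon},\qquad
\frac{\omega_i\|\bD-\bP(\lambda_i)\|_\F^2}{\|\bR\|_\F^2+\epsilon}\le2b\,\big(X_i(\bW)+X_i(\bL_i)\big).
\]
\end{lemma}

\begin{proof}
Let $\bP'$ be the least squares polynomial with row $i$ deleted, and let $\zeta$ be $\epsilon$ plus its residual sum of squares. Put $\bN:=\bD-\bP'(\lambda_i)$, $a:=a_i$, and $d:=\|\bv_i\bN\|^2/\zeta$. The deletion formulas of regression \cite{CW}, recalled in the appendix, give
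\begin{equation}\label{eq:delete}
\bD-\bP(\lambda_i)=\bN-\frac{\bL_i\bv_i^*\bv_i\bN}{1+a},\qquad
\br_i=\frac{\bv_i\bN}{1+a},\qquad
\|\bR\|_\F^2+\epsilon=\zeta\,\frac{1+a+d}{1+a}.
\end{equation}
Take $\bW:=\bL_i+\bN\bN^*/\zeta$, so that $\bv_i\bW\bv_i^*=a+d$. The first claim is the identity
\[
\frac{a+d}{1+a+d}=\frac a{1+a}+\frac d{(1+a)(1+a+d)}.
\]
For the second, use $\omega_i=\|\bv_i\|^2/(1+a)$ and $\|\bL_i\bv_i^*\|^2\le a\tr\bL_i$. The left side is then at most
\[
\frac{2\|\bv_i\|^2}{1+a+d}\Big(\frac{\|\bN\|_\F^2}{\zeta}+\frac{a\,d\,\tr\bL_i}{(1+a)^2}\Big)
\le2\|\bv_i\|^2\Big(\frac{\tr\bW}{1+a+d}+\frac{\tr\bL_i}{1+a}\Big).\qedhere
\]
\end{proof}

The quantities $Y_i$ have a small sum, however large $n$ is. The next lemma transfers this to the $X_i$. It is the only place where randomness enters.

\begin{lemma}\label{lem:prob}
Let $(i_\alpha,\bW_\alpha)$ be a finite family in which $i_\alpha$ is a fixed index and $\bW_\alpha$ is a positive semidefinite function of the rows $\bv_j$, $j\ne i_\alpha$. If $\sum_\alpha Y_{i_\alpha}(\bW_\alpha)\le M$ almost surely, for a constant $M\ge2$, then with probability at least $1-\delta$,
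\[
\sum_\alpha X_{i_\alpha}(\bW_\alpha)\le t:=(10\beta M/\delta)^2 .
\]
\end{lemma}

\begin{proof}
Let $s:=\beta/\sqrt t=\delta/(10M)\le1/20$. The function $\varphi(x):=x/(t+x)$ is increasing, concave, and subadditive on $[0,\infty)$. We claim that for each $i$ and each fixed positive semidefinite $\bW$,
\begin{equation}\label{eq:onerow}
\E\,\varphi(X_i(\bW))\le5s\;\E\,Y_i(\bW).
\end{equation}
Granting this, condition on the other rows and apply Markov's inequality:
\[
\Pr\Big[\sum_\alpha X_{i_\alpha}(\bW_\alpha)>t\Big]\le2\sum_\alpha\E\,\varphi(X_{i_\alpha}(\bW_\alpha))\le10sM=\delta .
\]

It remains to prove \eqref{eq:onerow}. If $\mathbb F=\mathbb R$, we may replace $\bW$ by its real part. Let $\tau:=\tr\bW>0$. Then $\bW$ is a convex combination of matrices $\tau\bu\bu^*$ with unit vectors $\bu\in\mathbb F^b$. For fixed $\tau$ and $\bv_i$, $\varphi(X_i)$ is convex and $Y_i$ is concave as a function of $\bv_i\bW\bv_i^*$. It therefore suffices to treat $\bW=\tau\bu\bu^*$.

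Write $\xi:=\bv_i\bu$ and $\|\bv_i\|^2=|\xi|^2+r$. Here $r$ is independent of $\xi$, and $\E\,r\le b-1+\|\bV_0\|_2^2\le b\beta^2$. We have
\[
X_i=\frac{Y_i}{b}+\frac{(r/b)\,\tau}{1+\tau|\xi|^2}.
\]
Subadditivity, Jensen's inequality in $r$, and $1/t\le s^2$ give
\[
\E\,\varphi(X_i)\le s^2\,\E\,Y_i+\E\,\frac{s^2\tau}{s^2\tau+1+\tau|\xi|^2}.
\]
A real or complex Gaussian of variance one and any mean satisfies $\Pr[|\xi|\le x]\le x$. So $|\xi|$ stochastically dominates the uniform distribution on $[0,1]$, and
\[
\E\,\frac{s^2\tau}{s^2\tau+1+\tau|\xi|^2}\le\min\Big\{s^2\tau,\int_0^1\frac{s^2\,\dd x}{s^2+x^2}\Big\}\le\frac{\tau}{1+\tau}\Big(s^2+\frac{\pi s}2\Big),
\qquad
\E\,Y_i\ge\int_0^1\frac{\tau x^2\,\dd x}{1+\tau}=\frac{\tau}{3(1+\tau)}.
\]
Hence $\E\,\varphi(X_i)\le(4s^2+3\pi s/2)\,\E\,Y_i\le5s\,\E\,Y_i$.
\end{proof}

\begin{corollary}\label{cor:lower}
For each fixed function $g$ on $\Lambda(\bH)$, with probability at least $1-\delta$,
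\[
\opt_k(g)\le\sqrt{m+1}\,\nu(g)\le\gamma\,\opt_k(g).
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:delete} for every $i$ with $\bZ=g(\bH)\bV$ and $\bD=g(\lambda_i)\bI$. Then $\|\bR\|_\F=\opt_k(g)$, and we obtain matrices $\bW_i$, not depending on $\bv_i$, with $\sum_i(Y_i(\bW_i)+Y_i(\bL_i))\le2m+1$. The scalar polynomial $q:=(\tr\bP)/b$ satisfies $|g-q|^2\le\|g\bI-\bP\|_\F^2/b$ pointwise. By Lemma~\ref{lem:prob}, with probability at least $1-\delta$,
\[
\nu(g)^2\le2\big(\opt_k(g)^2+\epsilon\big)\sum_i\big(X_i(\bW_i)+X_i(\bL_i)\big)
\le\big(\opt_k(g)^2+\epsilon\big)\Big(\frac{30\beta(m+1)}{\delta}\Big)^2 .
\]
The event that the outer inequality holds shrinks as $\epsilon\downarrow0$, so it has probability at least $1-\delta$ for $\epsilon=0$ too.
\end{proof}

Finally, we pass from optimal errors to the errors of the algorithm. The first part of the next lemma is a form of C\'ea's lemma.

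\begin{lemma}\label{lem:cea}
For $z\notin\cI$, $\ \|\err_k(z)\|_\F\le c(z)\opt_k(h_z)$. For $\Gamma$ and $f$ as in Theorem~\ref{thm:main},
\[
\|f(\bH)\bV-\lan_k(f)\|_\F\le\frac1{2\pi}\oint_\Gamma M_f(z)\,\opt_k(h_z)\,|\dd z| .
\]
\end{lemma}

\begin{proof}
Let $\bF:=f(\bH)\bV-\lan_k(f)$, and let $\by\in\cK_k$ be a Ritz vector with Ritz value $\theta$. Then $\by^*\lan_k(f)=f(\theta)\by^*\bV$ and $\by^*(\bH-\theta\bI)=\by^*\bH\bPi$. Hence
\begin{equation}\label{eq:ritz}
\by^*\bF=\by^*\bH\bPi\,f[\bH,\theta]\bV,\qquad \bPi\bF=\bPi f(\bH)\bV .
\end{equation}
The function $z\mapsto f[z,\theta]$ is analytic inside $\Gamma$ and continuous up to it, whether or not $\theta$ is enclosed. Apply Cauchy's formula to $f[\bH,\theta]$ and $f(\bH)$, and sum over an orthonormal basis of Ritz vectors:
\[
\bF=-\frac1{2\pi i}\oint_\Gamma\big(f(z)\bI+\bQ_k\,f[z,\bT_k]\,\bQ_k^*\bH\big)\,\bPi\,h_z(\bH)\bV\,\dd z .
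\]
The two terms of the integrand have orthogonal ranges. Also $\|\bQ_k^*\bH\bPi\|_2\le\rho$, because shifting $\bH$ by the midpoint of $\cI$ does not change this matrix. So the integrand has norm at most $M_f(z)\opt_k(h_z)$, which proves the second claim.

For $f=h_z$ we have $f[x,\theta]=-h_z(x)/(\theta-z)$. Thus \eqref{eq:ritz} gives
\[
\err_k(z)=\big(\bI-\bQ_k(\bT_k-z\bI)^{-1}\bQ_k^*\bH\big)\bPi\,h_z(\bH)\bV,
\]
and the first claim follows in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Corollary~\ref{cor:lower} for $g=h_w$. By Lemmas~\ref{lem:upper} and~\ref{lem:heine}, every $z\notin\Lambda(\bH)$ satisfies
\[
\opt_k(h_z)\le\sqrt{m+1}\,\nu(h_z)\le Q_S(w,z)^{k+1}\sqrt{m+1}\,\nu(h_w)\le\gamma\,Q_S(w,z)^{k+1}\opt_k(h_w).
\]
Insert this into the second part of Lemma~\ref{lem:cea}. If $\Gamma$ encloses $\cI$, then the error equals $-\frac1{2\pi i}\oint_\Gamma f(z)\err_k(z)\,\dd z$, and we use the first part instead.
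\end{proof}

\subsection{The matrix $\bC_k(w)^{-1}\bC_k(z)$}

We next extend both halves of \eqref{eq:scalar} to blocks. Inserting the result into \eqref{eq:XC} gives a priori bounds in every norm treated in \cite{XC}.

\begin{theorem}\label{thm:C}
Let $\bV$ be a random starting block satisfying \eqref{eq:nondeg}, let $S\supseteq\Lambda(\bH)$, and put $\tilde\gamma:=100\beta\sqrt b\,(kb+1)^{5/2}/\delta$. With probability at least $1-\delta$, the following hold for all $w,z\in\mathbb C\setminus\cI$ at once.
\begin{enumerate}
\item[(a)] $\|\bC_k(w)^{-1}\bC_k(z)\|_2\le\tilde\gamma\,c(z)\,Q_S(z,w)\,Q_S(w,z)^{k+1}$.
\item[(b)] The condition number of $\bC_k(w)^{-1}\bC_k(z)$ is at most $\chi:=\tilde\gamma^2c(w)c(z)Q_S(w,z)Q_S(z,w)$, and
\[
\prod_{j=1}^{kb}\Big|\frac{\theta_j-w}{\theta_j-z}\Big|^{1/b}\le\|\bC_k(w)^{-1}\bC_k(z)\|_2\le\chi\prod_{j=1}^{kb}\Big|\frac{\theta_j-w}{\theta_j-z}\Big|^{1/b}.
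\]
\end{enumerate}
\end{theorem}

Part (b) also controls the slack studied numerically in \cite[\S3.1]{XC}. By \eqref{eq:shift} with $w$ and $z$ exchanged, the estimate of $\|\err_k(z)\|$ used in \eqref{eq:XC} is too large by a factor of at most $\chi\,Q_S(w,z)Q_S(z,w)$. For fixed $w$ and $z$, this loss is polynomial in $k$ and $b$.

To treat all shifts at once we need one more estimate. Let $\bp_j(x):=\bPhi(x)\bK^\dagger\be_j$ be the least squares polynomial of the $j$-th coordinate vector.

\begin{lemma}\label{lem:theta}
With probability at least $1-\delta$,
\[
\Theta:=\Big(\sum_j\frac{\|\bp_j\|_\omega^2}{1-\ell_j}\Big)^{1/2}\le\frac{57\beta\sqrt b\,(m+1)^2}{\delta}.
\]
\end{lemma}

\begin{proof}
For $\epsilon>0$ let $t_{ij}:=\omega_i\|\bp_j(\lambda_i)\|^2/(1-\ell_j+\epsilon)$, so that $\sum_{i,j}t_{ij}\uparrow\Theta^2$ as $\epsilon\downarrow0$. Let $A_i:=\{j\ne i:\bk_j\bM_i^{-1}\bk_j^*>1/2\}$. This set does not depend on $\bv_i$. It has at most $2m$ elements, since $\sum_{j\neq i}\bk_j\bM_i^{-1}\bk_j^*=m$. For fixed $i$ we distinguish three kinds of $j$.

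If $j\notin A_i\cup\{i\}$, then $\ell_j\le\bk_j\bM_i^{-1}\bk_j^*\le1/2$. Also
\[
\sum_j\|\bp_j(\lambda_i)\|^2=\tr\big(\bPhi(\lambda_i)(\bK^*\bK)^{-1}\bPhi(\lambda_i)^*\big)\le\tr\bL_i .
\]
So these $t_{ij}$ sum to at most $2\omega_i\tr\bL_i=2bX_i(\bL_i)$.

If $j=i$, then $\bp_i(\lambda_i)=\bL_i\bv_i^*/(1+a_i)$ by \eqref{eq:SM}, and so $t_{ii}\le bX_i(\bL_i)$.

If $j\in A_i$, apply Lemma~\ref{lem:delete} with $\bZ=\be_j$ and $\bD=\mathbf 0$. Here $\|\bR\|_\F^2=1-\ell_j$ and $\br_i=\bPi_{ij}$. We obtain $\bW_{ij}$, not depending on $\bv_i$, with
\[
t_{ij}\le2b\big(X_i(\bW_{ij})+X_i(\bL_i)\big),\qquad Y_i(\bW_{ij})\le\ell_i+\frac{|\bPi_{ij}|^2}{1-\ell_j}.
\]

Altogether,
\[
\sum_{i,j}t_{ij}\le2b\sum_i\Big(2X_i(\bL_i)+\sum_{j\in A_i}\big(X_i(\bW_{ij})+X_i(\bL_i)\big)\Big).
\]
Since $\sum_{i\ne j}|\bPi_{ij}|^2=\ell_j(1-\ell_j)$, the sum over $i$ with $Y$ in place of $X$ is at most $2m+4m^2+m\le4(m+1)^2$. Apply Lemma~\ref{lem:prob} with this $M$, representing the absent terms $j\notin A_i$ by zero matrices. Then let $\epsilon\downarrow0$ and note that $40\sqrt2<57$.
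\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
Write $\err_k(z)=\bF_z(\bH)\circ\bV$, where $\bF_z=h_z\bI-\bP_z$ and $\deg\bP_z<k$. We use two known facts (see \cite{MR} and the appendix):
\begin{equation}\label{eq:known}
(w-z)\bF_z(w)=\bC_k(w)^{-1}\bC_k(z),\qquad
\det\big(\bC_k(w)^{-1}\bC_k(z)\big)=\prod_{j=1}^m\frac{\theta_j-w}{\theta_j-z}.
\end{equation}
In the first, $(x-z)\bF_z(x)$ is understood as a matrix polynomial of degree at most $k$, evaluated at $x=w$.

If $r$ is a scalar polynomial of degree at most $k$, then $r(x)/(x-w)$ differs from $r(w)h_w(x)$ by a polynomial of degree less than $k$. Hence $|r(w)|\,\nu(h_w)\le\|rh_w\|_\omega$. Applying this to each entry of $(x-z)\bF_z(x)$ gives
\begin{equation}\label{eq:entrywise}
\|\bC_k(w)^{-1}\bC_k(z)\|_\F\;\nu(h_w)\le Q_S(z,w)\,\|\bF_z\|_\omega .
\end{equation}

Every matrix polynomial $\bP$ of degree less than $k$ is its own least squares fit, so $\bP=\sum_j\bp_j\,\bv_j\bP(\lambda_j)$. By the Cauchy--Schwarz inequality,
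\[
\|\bP\|_\omega\le\Theta\Big(\sum_j(1-\ell_j)\|\bv_j\bP(\lambda_j)\|^2\Big)^{1/2}.
\]
Let $q$ attain $\nu(h_z)$, and take $\bP=\bP_z-q\bI=(h_z-q)\bI-\bF_z$. The square root is then at most $\nu(h_z)+\|\err_k(z)\|_\F$. By Lemmas~\ref{lem:cea} and~\ref{lem:upper}, on the event of Lemma~\ref{lem:theta},
\[
\|\bF_z\|_\omega\le\Big(\sqrt b+\Theta\big(1+c(z)\sqrt{m+1}\big)\Big)\nu(h_z)\le\tilde\gamma\,c(z)\,\nu(h_z).
\]
With \eqref{eq:entrywise}, this shows that for all $w,z\notin\cI$,
\[
\|\bC_k(w)^{-1}\bC_k(z)\|_2\le\tilde\gamma\,c(z)\,Q_S(z,w)\,\frac{\nu(h_z)}{\nu(h_w)} .
\]
Lemma~\ref{lem:heine} now gives (a). Multiplying the last inequality by its counterpart with $w$ and $z$ exchanged bounds the condition number by $\chi$. By \eqref{eq:known}, the product in (b) is the geometric mean of the singular values, and (b) follows.
\end{proof}

\subsection{Stieltjes functions}

Let $\bH$ be positive definite with condition number $\kappa$, and suppose that
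\begin{equation}\label{eq:class}
\pm f(x)=\alpha+\int_0^\infty\Big(\frac1{x+t}-\frac1{1+t}\Big)\dd\mu(t),\qquad \alpha\in\mathbb R,\quad\mu\ge0,\quad\int_0^\infty\frac{\dd\mu(t)}{(1+t)^2}<\infty .
\end{equation}
This class contains the Stieltjes functions and their products with $x$, so it includes $x^{-1/2}$ and $\sqrt x$. It also contains $\log x$. The error equals $\pm\int\err_k(-t)\,\dd\mu(t)$. By \eqref{eq:shift}, its Frobenius norm is at most the computable quantity
\[
\eta_k:=\int_0^\infty\frac{\|\bB_k\bC_k(-t)\|_\F}{\lambda_{\min}+t}\,\dd\mu(t);
\]
compare \cite{FLS}. The next theorem extends the Euclidean-norm bound of \cite{CP} to blocks, with the same dependence on $\kappa$. It also shows that $\eta_k$ exceeds the true error by a factor of at most $\gamma\kappa$.

\begin{theorem}\label{thm:stieltjes}
Let $\bV$ be a random starting block satisfying \eqref{eq:nondeg}, and fix $f$ as in \eqref{eq:class}. With probability at least $1-\delta$,
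\[
\|f(\bH)\bV-\lan_k(f)\|_\F\le\gamma\,\psi(\kappa)\,\opt_k(f)\qquad\text{and}\qquad\eta_k\le\gamma\,\kappa\,\opt_k(f).
\]
\end{theorem}

\begin{proof}
We use the Kantorovich inequality in the form $\|\bx\|\,\|\bM\bx\|\le\psi(\kappa(\bM))\,\bx^*\bM\bx$ for positive definite $\bM$. An estimate of this type also drives the proof in \cite{CP}.

Let $\kappa_t:=(\lambda_{\max}+t)/(\lambda_{\min}+t)$. Since $\res_k(-t)$ is orthogonal to $\cK_k$,
\[
\tr\big(\res_k(-t)^*\err_k(-t)\big)\le\|\res_k(-t)\|_\F\,\opt_k(h_{-t}).
\]
The left side is at least $\|\res_k(-t)\|_\F\|\err_k(-t)\|_\F/\psi(\kappa_t)$. It is also at least $\|\res_k(-t)\|_\F^2/(\lambda_{\max}+t)$. With Lemma~\ref{lem:upper},
\begin{equation}\label{eq:pershift}
\|\err_k(-t)\|_\F\le\sqrt{m+1}\,\psi(\kappa_t)\,\nu(h_{-t}),\qquad
\frac{\|\res_k(-t)\|_\F}{\lambda_{\min}+t}\le\sqrt{m+1}\,\kappa_t\,\nu(h_{-t}).
\end{equation}

In the scalar problem there is no cancellation between shifts. Let $\phi$ be the real orthogonal polynomial of degree $k$ for the weights $\omega_i/\lambda_i$. Its roots lie in $\cI$. Normalize it so that $\phi>0$ on $(-\infty,0]$ and $u(x):=\phi(x)/x$ has $\|u\|_\omega=1$. Then $u$ is $\omega$-orthogonal to all polynomials of degree less than $k$.

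The function $u_t(x):=\phi(x)/(x+t)$ differs from $\phi(-t)h_{-t}$ by such a polynomial. It is also the product of $u$ and $x/(x+t)$, a multiplier with condition number $\kappa/\kappa_t$ on $\Lambda(\bH)$. Therefore
\[
\phi(-t)\,\nu(h_{-t})\le\|u_t\|_\omega\le\psi(\kappa/\kappa_t)\,\langle u,u_t\rangle_\omega=\psi(\kappa/\kappa_t)\,\phi(-t)\,\langle u,h_{-t}\rangle_\omega .
\]
In particular $\langle u,h_{-t}\rangle_\omega>0$, and so $\int\langle u,h_{-t}\rangle_\omega\,\dd\mu(t)=|\langle u,f\rangle_\omega|\le\nu(f)$.

Since $\psi(e^{2s})=\cosh s$, we have $\psi(\kappa_t)\psi(\kappa/\kappa_t)\le\psi(\kappa)$ and $\kappa_t\psi(\kappa/\kappa_t)\le\kappa$. Integrating \eqref{eq:pershift} thus bounds the error by $\psi(\kappa)\sqrt{m+1}\,\nu(f)$ and $\eta_k$ by $\kappa\sqrt{m+1}\,\nu(f)$. Apply Corollary~\ref{cor:lower} with $g=f$.
\end{proof}

\section{Examples}

\subsection{The step function}

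Let $f(z)=1$ for $\operatorname{Re}z\ge0$ and $f(z)=0$ otherwise. Suppose that $\bH$ is indefinite and $g:=\min_i|\lambda_i|>0$. Take $w=0$ and $S=\Lambda(\bH)$, and let $\Gamma$ bound the two rectangles $\epsilon\le\pm\operatorname{Re}z\le4\rho$, $|\operatorname{Im}z|\le4\rho$. Choose $\epsilon$ between $g/(2k+4)$ and $g/(k+2)$ so that $\pm\epsilon$ are not Ritz values.

On the two inner sides, $Q_S(0,z)\le g/(g-\epsilon)\le1+1/(k+1)$. On the other sides, $Q_S(0,z)\le1$. Hence $Q_S(0,z)^{k+1}\le e$ on $\Gamma$. The divided difference $f[z,\theta]$ vanishes unless $\theta$ and $\operatorname{Re}z$ lie on opposite sides of the jump, so $M_f(z)\le1+\rho/|z|$. By Theorem~\ref{thm:main}, with probability at least $1-\delta$,
\[
\|f(\bH)\bV-\lan_k(f)\|_\F\le C\,\gamma\,\rho\,\log\Big(\frac{(k+2)\rho}{g}\Big)\,\opt_k(h_0)
\]
for an absolute constant $C$. This holds however close the Ritz values come to the jump.

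\subsection{Worst-case starting blocks}

We now show that the randomness cannot be dropped. Both constructions hide a single-vector Krylov subspace inside a block one, a relation exploited in the opposite direction in \cite{MMM}.

\begin{theorem}\label{thm:counter}
Let $k,b\ge2$, and let $\bH$ have at least $(k+1)b$ distinct eigenvalues.
\begin{enumerate}
\item[(a)] Let $w\in\mathbb R\setminus\cI$, and suppose $(x-w)f(x)$ does not agree on $\Lambda(\bH)$ with a polynomial of degree less than $kb$. Then $\opt_k(f)/\|\err_k(w)\|_\F$ is unbounded over the $\bV$ satisfying \eqref{eq:nondeg}. So is $\|\bC_k(w)^{-1}\bC_k(z)\|_2$, for each $z\notin\cI\cup\{w\}$.
\item[(b)] If $b=2$, $\bH$ is positive definite, and $f(x)=\sqrt x$, then there is a $\bV_0$ satisfying \eqref{eq:nondeg} for which $\opt_k(f)=0$ but $\lan_k(f)\ne f(\bH)\bV_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bu$ be a unit vector with a nonzero component in every eigenspace of $\bH$.

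(a) Let $\mathcal U:=\cK_m(\bH,\bu)$, with orthonormal basis $\bU$. For a tuple $p=(p_1,\dots,p_b)$ of polynomials of degree at most $(b-1)k$, put $\bV(p):=[p_1(\bH)\bu,\dots,p_b(\bH)\bu]$. Then $\cK_k(\bH,\bV(p))\subseteq\mathcal U$, with equality when a certain determinant in the coefficients of $p$ is nonzero. Equality holds for $p_j=x^{(j-1)k}$, and hence on a dense set of tuples. On that set, $\lan_k(g)=\bU g(\bU^*\bH\bU)\bU^*\bV(p)$ for every $g$.

Let $p$ tend to $(x-w,\dots,x-w)$ within this set. In the limit, every column of $h_w(\bH)\bV(p)$ equals $\bu\in\mathcal U$, so $\err_k(w)\to\mathbf 0$. On the other hand, $\opt_k(f)$ tends to $\sqrt b$ times the distance from $(\bH-w\bI)f(\bH)\bu$ to $\mathcal U$, which is positive by hypothesis. Both quantities are continuous in $\bV$ wherever $\dim\cK_k=m$, and the $\bV$ satisfying \eqref{eq:nondeg} are dense. This proves the first claim.

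The function $f=h_z$ meets the hypothesis, because $(x-z)q(x)-(x-w)$ is a nonzero polynomial of degree at most $m$ whenever $\deg q<m$. The second claim then follows from \eqref{eq:shift}.

(b) Take $\bV_0:=[\bu,\bH^{1/2}\bu]$. Then $\cK_j(\bH,\bV_0)=\cK_{2j}(\bH^{1/2},\bu)$ for all $j$. So \eqref{eq:nondeg} holds, and both columns of $\bH^{1/2}\bV_0$ lie in $\cK_k$.

Let $\bU$ and $\bJ$ be the basis and the tridiagonal matrix from $m=2k$ Lanczos steps on $(\bH^{1/2},\bu)$. Then $\bU^*\bH\bU=\bJ^2+\zeta\,\be_m\be_m^*$ with $\zeta>0$. Put $\bM:=(\bU^*\bH\bU)^{1/2}$ and $\bDelta:=\bM-\bJ$, so that
\[
\bM\bDelta+\bDelta\bJ=\zeta\,\be_m\be_m^* .
\]
The first column of the error is $-\bU\bDelta\be_1$. Suppose it vanishes. Since $\be_m^*\bJ^j\be_1=0$ for $j\le m-2$, the displayed identity gives $\bDelta\bJ^j\be_1=\mathbf 0$ for all $j\le m-1$ by induction. The vectors $\bJ^j\be_1$ span $\mathbb F^m$. Hence $\bDelta=\mathbf 0$, contradicting $\zeta>0$.
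\end{proof}

Part (a) applies to the leading example of \cite{XC}, namely $f(x)=\sqrt x$ with $w=0$, because no derivative of $x^{3/2}$ vanishes on $(0,\infty)$. Part (b) shows that the theorems of \cite{Schweitzer,CP} do not extend to arbitrary starting blocks with any finite constant. It also shows that Theorem~\ref{thm:stieltjes} has the right dependence on the noise level. For $\bV=\bV_0+\sigma\bG$ with $\sigma\to0$, we have $\opt_k(f)=O(\sigma)$ while the error stays away from zero. The ratio therefore grows at least like $1/\sigma$, which is the order of $\beta$.

\section{Conclusion and outlook}

For block size greater than one, the error on one linear system does not control the error of block-Lanczos-FA in the worst case. For a random starting block it does, through an a priori integral term and a factor polynomial in $k$ and $b$. The same reduction to a scalar problem yields a Ritz value formula for the integrand of \cite{XC} and near-optimality for Stieltjes functions.

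We have not shown that the powers of $kb$ are necessary, and we do not expect them to be sharp. As a stopping criterion, a computed bound such as \eqref{eq:XC} or $\eta_k$ remains preferable to our a priori bound; the present results explain when such bounds behave well. Finite precision arithmetic and non-Gaussian starting blocks are left for future work.

\appendix
\section{Proofs of standard facts}

\begin{proof}[Proof of Lemma~\ref{lem:heine}]
The number $\nu(g)^2$ is the $\omega$-Gram determinant of $1,x,\dots,x^{k-1},g$ divided by the $\omega$-Gram determinant $d_k>0$ of $1,x,\dots,x^{k-1}$. Expand the numerator by the Cauchy--Binet formula over sets $J$ of $k+1$ indices. For $g=h_z$, multiply row $j$ of each minor by $\lambda_j-z$. Column operations then turn it into a Vandermonde determinant, up to sign. Hence
\[
\nu(h_z)^2=\frac1{d_k}\sum_{|J|=k+1}\ \prod_{\substack{i,j\in J\\ i<j}}(\lambda_i-\lambda_j)^2\ \prod_{j\in J}\frac{\omega_j}{|\lambda_j-z|^2}.
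\]
At least one term is positive, and each term is at most $Q_S(w,z)^{2(k+1)}$ times the corresponding term for $w$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:delete}]
Write $\bP=\bP'+\bPhi\bDelta$. Since $\bP'$ is the least squares fit to the rows $j\ne i$, the correction $\bDelta$ minimizes
\[
(\zeta-\epsilon)+\|\bM_i^{1/2}\bDelta\|_\F^2+\|\bv_i\bN-\bk_i\bDelta\|^2 .
\]
The normal equations and \eqref{eq:SM} give $\bDelta=\bM_i^{-1}\bk_i^*\bv_i\bN/(1+a)$. This yields the first two formulas. The minimum value is $\zeta-\epsilon+\|\bv_i\bN\|^2/(1+a)$, which is the third.
\end{proof}

\begin{proof}[Proof of \eqref{eq:known}]
Write $\overline\bQ_{k+1}\bB_k=\bPsi(\bH)\circ\bV$ with $\deg\bPsi\le k$. By the residual formula in \eqref{eq:shift} and the uniqueness of such polynomials,
\[
\bI-(x-z)\bP_z(x)=\bPsi(x)\bC_k(z).
\]
Setting $x=z$ shows that $\bPsi(z)=\bC_k(z)^{-1}$ for every $z\notin\cI$. Setting $x=w$ then gives the first identity.

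For the second, delete the first block row and the last block column of $\bT_k-z\bI$. What remains is block triangular with diagonal blocks $\bB_1,\dots,\bB_{k-1}$. By Jacobi's complementary minor identity,
\[
\det\bC_k(z)=\pm\frac{\det(\bB_{k-1}\cdots\bB_0)}{\det(\bT_k-z\bI)},
\]
with a sign that does not depend on $z$.
\end{proof}

\end{document}
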